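# How Many Response Scores Does Nonparametric Function-on-Function Regression Need?

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The model $Y(t)=\int g(t,s,X(t),X(s))\,ds+\epsilon(t)$ is fitted in practice after each response curve has been replaced by a few scores. We ask what this reduction loses. For covariates with full support, two scores from a Chebyshev pair identify every ANOVA component involving both $X(t)$ and $X(s)$, including the four-way interaction. One score never does, and no finite number identifies the two-way interaction of $t$ and $X(s)$. We then find the minimax rate for the interaction of $X(t)$ and $X(s)$ on interior regions away from $t=s$. The setting is a transformed Gaussian autoregressive covariate of order $r$, tensor product smoothness $m$, and a regular score basis such as the cosine basis. With $n$ curves, $p\ge2$ scores and Gaussian white noise, the rate is
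$$\left\{\frac1n\left(1+\frac{\log n}{p}\right)\right\}^{2m/(2m+2r+1)}.$$
Thus two scores lose only a logarithmic factor, and order $\log n$ scores are necessary and sufficient to match the whole curves. The upper bound also holds for centered square-integrable errors independent of the covariate. Penalized least squares attains the fixed-$p$ rate. It does so with empirical principal components too, provided $m\ge r$, the errors have four moments, and the population components are regular and followed by an eigenvalue gap.

**KEYWORDS** Functional principal components; Identifiability; Inverse problem; Minimax rate; Smoothing spline ANOVA

## 1. Introduction

A response curve may depend on a covariate curve through its current value, through its whole trajectory, or through both. The first two possibilities are described by the nonparametric concurrent model (NCM) and the extended functional linear model (EFLM),
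$$Y_i(t)=g(t,X_i(t))+\epsilon_i(t),\qquad Y_i(t)=\int_0^1 g(t,s,X_i(s))\,ds+\epsilon_i(t).$$
Wang, Dong, Ma, and Wang (2022) combined them in the model
$$Y_i(t)=\int_0^1 g(t,s,X_i(t),X_i(s))\,ds+\epsilon_i(t),\qquad i=1,\dots,n,\tag{1}$$
and decomposed $g$ by smoothing spline analysis of variance (SS ANOVA). What (1) adds to a sum of the two earlier models is an interaction between $X(t)$ and $X(s)$.

To fit (1), Wang et al. (2022) replace each response by its scores on empirical functional principal components (EFPCs). Their representer theorem uses $n$ scores and their computations use ten. Kim et al. (2018) and Reimherr, Sriperumbudur, and Taoufik (2018) use the same reduction for the EFLM. There its effect is simple: $p$ scores see $p$ coefficients of $g$ in the variable $t$, and the others are lost. One might expect the larger model (1) to suffer at least as much. This article asks which components of (1) survive the reduction, and how accurately they can still be estimated.

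Earlier theory addresses other questions. In linear models, Scheipl and Greven (2016) studied nonidentifiability caused by the covariate, and Imaizumi and Kato (2018) obtained minimax rates with growing truncation levels. Kneip, Liebl, and Otto (2026) separated linear concurrent and historical effects using the response at each time point. Reimherr, Sriperumbudur, and Taoufik (2018) obtained prediction rates for the untruncated EFLM under an assumed eigenvalue decay. Quadratic and interaction models were studied by Yao and Müller (2010), Luo and Qi (2019), and Yap et al. (2026). For model (1), the component rates of Wang et al. (2022) assume conditions under which their loss is equivalent to the $L^2$ loss. We know of no earlier identification theorem or minimax rate for (1) in terms of the number of response scores.

Our first contribution is an exact description of what a score cannot see when the covariate has full support. An SS ANOVA submodel is identified, apart from its intercept, by finitely many scores if and only if it omits two particular components. In that case two scores suffice. The interaction of $X(t)$ and $X(s)$ is identified by two scores even in the full model.

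Our second contribution is the minimax rate for this interaction, sharp jointly in $n$ and $p$ under white noise. It holds away from the diagonal and the boundary, for regular bases, and for a class of transformed Gaussian covariates that contains the Matérn design simulated by Wang et al. (2022). The degree of ill-posedness is derived from the law of the covariate. With order $\log n$ scores, this nonlinear function of four variables can be estimated at the rate known for the slope in scalar-on-function linear regression (Hall and Horowitz 2007; Yuan and Cai 2010).

Section 2 introduces the model space and the estimator. Section 3 treats identifiability, Section 4 gives the rates, and Section 5 concludes. All proofs are in the supplemental materials at the end.

## 2. Model Space and Estimation

### 2.1. SS ANOVA Blocks

Time and the values of $X$ lie in $[0,1]$, and the pairs $(X_i,\epsilon_i)$ are iid. Decompose $g(t,s,x,z)$ by averaging each variable with respect to Lebesgue measure. The components $g_2,g_{12},g_{23},g_{123}$ disappear when (1) is integrated over $s$, and we set them to zero. The others form four blocks,
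$$g=g_M(t)+g_C(t,x)+g_A(t,s,z)+g_\times(t,s,x,z),\tag{2}$$
where
$$\begin{aligned}g_M&=\mu+g_1, & g_A&=g_4+g_{14}+g_{24}+g_{124},\\ g_C&=g_3+g_{13}, & g_\times&=g_{34}+g_{134}+g_{234}+g_{1234}.\end{aligned}$$
The NCM is $g_M+g_C$ and the EFLM is $g_M+g_A$. The block $g_C$ has mean zero in $x$, $g_A$ has mean zero in $z$, and $g_\times$ has mean zero in each. Wang et al. (2022) also impose $g_{134}=0$. Our results hold with or without that constraint.

For an integer $m\ge1$, let $\mathcal M$ be the closed subspace of $\otimes^4W_2^m[0,1]$ consisting of functions of the form (2). Let $\mathcal G$ be a ball of fixed positive radius centered at zero in $\mathcal M$.

### 2.2. Penalized Least Squares with $p$ Scores

For continuous orthonormal functions $\nu_1,\dots,\nu_p$, the scores $Y_{ij}=\langle Y_i,\nu_j\rangle$ satisfy
$$Y_{ij}=L_jg(X_i)+\epsilon_{ij},\qquad L_jg(X)=\iint\nu_j(t)\,g(t,s,X(t),X(s))\,ds\,dt.$$
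Taking $p=\infty$ and a complete basis amounts to observing the whole curves. The penalized least squares (PLS) estimator minimizes
$$\frac1n\sum_{i=1}^n\sum_{j=1}^p\{Y_{ij}-L_jg(X_i)\}^2+\lambda\|g\|_{\mathcal M}^2.\tag{3}$$
This is the score criterion of Wang et al. (2022), except that the finite-dimensional parametric part is also penalized. It requires a linear system of size $np$. We treat it as an estimator in its own right, since the omitted terms of the integrated criterion depend on $g$.

## 3. Identifiability and Model Selection

We say that $X$ has *full support* if its law charges every $L^2$ ball centered at a measurable function from $[0,1]$ to $[0,1]$. Write $g^\dagger(t,s,x,z)=g(s,t,z,x)$.

**Theorem 3.1.** Suppose that $X$ has full support and that $g$ is continuous and of the form (2). Then $L_jg(X)=0$ almost surely if and only if $\int\nu_jg_M=0$ and, for all $t,s,x,z$,
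$$\nu_j(s)g_C(s,z)+\int_0^1\nu_j(t')g_A(t',s,z)\,dt'=0,\tag{4}$$
$$\nu_j(t)\,g_\times(t,s,x,z)+\nu_j(s)\,g_\times^\dagger(t,s,x,z)=0.\tag{5}$$

Equation (5) contains no integral. Dependence on $X(t)$ marks the time $t$, so averaging the response over time does not erase it. As in quadratic regression with a scalar response, a score confuses only $(t,s)$ with $(s,t)$. A second score can resolve that ambiguity.

Call $(\nu_1,\nu_2)$ a *Chebyshev pair* if
$$\Delta(t,s)=\nu_1(t)\nu_2(s)-\nu_1(s)\nu_2(t)\ne0\quad\text{whenever }t\ne s.$$
An example is $(1,\sqrt2\cos\pi t)$. A set of scores *identifies* a component if their conditional means given $X$ determine it among continuous functions $g$ in the model.

**Corollary 3.1.** Suppose that $X$ has full support.

(a) A Chebyshev pair identifies $g_{34},g_{134},g_{234},g_{1234}$ in the full model. In the model with $g_{14}=g_{124}=0$, it also identifies $g_3,g_{13},g_4,g_{24}$.

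(b) No single score identifies $g_{1234}$, and no finite set of scores identifies $g_{14}$ or $g_{124}$, even if all other components are known.

(c) For any finite set of scores, every NCM has the same conditional score means as some EFLM.

These statements limit what a selection method based on fixed scores can establish. Two scores determine whether an interaction between $X(t)$ and $X(s)$ is present. By (c), a preference for the NCM over the EFLM must come from the penalty or from other prior restrictions.

## 4. Statistical Properties

### 4.1. Loss Function and Regularity Conditions

The law of $(X(t),X(s))$ degenerates at $t=s$, so we measure error away from the diagonal. Fix nondegenerate closed intervals $I,J,K\subset(0,1)$ with $I\cap J=\emptyset$. Let $\Pi g$ be the restriction of $g$ to $I\times J\times K^2$, centered over $K$ in both $x$ and $z$. Then $\Pi g=\Pi g_\times$. Our loss is $\|\Pi(\hat g-g)\|_2^2$, and the minimax risk is
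$$\mathfrak R(n,p)=\inf_{\hat g}\sup_{g\in\mathcal G}E\|\Pi(\hat g-g)\|_2^2.$$
The infimum is over estimators based on $(X_i,Y_{i1},\dots,Y_{ip})$, $i\le n$. All other blocks of $g$ are unknown.

**Condition 1.** $X(t)=\Lambda(\xi(t))$, where $\Lambda:\mathbb R\to(0,1)$ is an increasing smooth diffeomorphism, each of whose derivatives is bounded. The process $\xi$ is centered, stationary and Gaussian, with spectral density proportional to $|\Theta(\mathrm i\omega)|^{-2}$. Here $\Theta$ is a real monic polynomial of degree $r\ge1$ whose roots have negative real parts.

**Condition 2.** There are disjoint closed intervals $I',J'\subset(0,1)$, containing $I,J$ in their interiors, and constants $c_0,C_0>0$ with the following properties. Each $\nu_j$ is in $C^r[0,1]$, with $\|\nu_j^{(i)}\|_\infty\le C_0j^i$ for $0\le i\le r$. With $v_j=(\nu_j(t),\nu_j(s))^\top$, the smallest eigenvalue of
$$\Sigma_d(t,s)=\frac1d\sum_{j\le d}v_jv_j^\top$$
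is at least $c_0$ on $I'\times J'$, for every integer $2\le d\le p$.

**Condition 3.** The errors are centered and independent of the covariates, and $\operatorname{var}(\sum_jb_j\epsilon_{ij})\le\sigma^2\sum_jb_j^2$ for all finite sequences $(b_j)$.

Condition 1 covers Ornstein–Uhlenbeck processes and all Matérn processes of half-integer smoothness. The logistic Matérn design of Wang et al. (2022) has $\Theta(y)=(y+8)^2$ and $r=2$.

For fixed $p$, Condition 2 holds whenever the $\nu_j$ are $C^r$ and $\Delta\ne0$ on $I\times J$. The cosine basis satisfies it with constants independent of $p$. Indeed, $\Sigma_d\succeq(2/d)\Sigma_2\succ0$, and $\Sigma_d$ tends uniformly to the identity because Dirichlet kernels are bounded away from their peaks.

Condition 3 allows any centered error independent of $X$ with $E\|\epsilon\|_2^2\le\sigma^2$. It also allows *white noise*, meaning that the $\epsilon_{ij}$ are iid $N(0,\sigma^2)$ with $\sigma>0$.

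Below, constants in $\lesssim$ and $\asymp$ may depend on $\mathcal G$, the intervals, the law of $X$ and the constants in Conditions 2 and 3. They do not depend on $n$, or on $p$ unless $p$ is declared fixed. Put
$$\gamma=\frac{2m}{2m+2r+1}.$$

### 4.2. Minimax Rates

Our main tool is a quantitative version of (5). Fix a closed interval $K'\subset(0,1)$ containing $K$ in its interior. Let $\mathcal B_I$ consist of the smooth functions $\beta(t,x)$ supported in $I'\times K'$ with $\int\beta(t,x)\,dx=0$ for all $t$. Define $\mathcal B_J$ likewise. Let $\mathcal B$ be the closed span of the products $\beta(t,x)\tilde\beta(s,z)$, with $\beta\in\mathcal B_I$ and $\tilde\beta\in\mathcal B_J$, under the norm
$$\|\varphi\|_{r,r}^2=\sum_{i_1+i_3\le r}\ \sum_{i_2+i_4\le r}\|\partial_t^{i_1}\partial_s^{i_2}\partial_x^{i_3}\partial_z^{i_4}\varphi\|_2^2.$$

**Lemma 4.1.** Under Condition 1, there is a linear map $Z$ from $\mathcal B$ to the square-integrable functions of $X$ such that $EZ(\varphi)^2\lesssim\|\varphi\|_{r,r}^2$ and, for all continuous $g$ and $\nu_j$,
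$$E\{Z(\varphi)L_jg(X)\}=\int_{[0,1]^4}\{\nu_j(t)g+\nu_j(s)g^\dagger\}\,\varphi.\tag{6}$$

The weights $Z$ are related to the integration by parts weights of Bismut (1984) and to the controlled forward equations of Dawson and Gärtner (1987). We construct one weight forward in time and another backward from a point between $I'$ and $J'$. Their product is orthogonal to the contributions of the three nuisance blocks.

**Theorem 4.1.** Under Conditions 1–3, for all sufficiently large $n$ and all $2\le p\le\infty$,
$$\mathfrak R(n,p)\lesssim\left\{\frac1n\left(1+\frac{\log n}{p}\right)\right\}^{\gamma}.$$
Under white noise the reverse inequality also holds. In that case $\mathfrak R(n,p_n)\asymp n^{-\gamma}$ if and only if $p_n\gtrsim\log n$.

The problem is already ill-posed in $(s,z)$ when the whole response is observed. Truncation makes it equally ill-posed in $(t,x)$. Under tensor product smoothness, this second inversion costs only a logarithm.

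The two extreme rates persist for square-integrable errors.

**Corollary 4.1.** Assume Condition 1 with $r\ge2$, and let $\epsilon$ be a centered stationary Ornstein–Uhlenbeck process independent of $X$. The minimax rate from the whole curves is $n^{-\gamma}$, and it is attained with $\lceil\log n\rceil$ cosine scores. For fixed $2\le p<\infty$ and a basis satisfying Condition 2, the minimax rate is $(\log n/n)^\gamma$.

In particular, for these covariates the component rate $n^{-2m/(2m+1)}$ of direct regression (Lin 2000) cannot hold uniformly over $\mathcal G$, even up to logarithms.

**Remark.** The simpler component $g_{14}$ behaves very differently. For any $p$ prescribed scores and any $n$, its minimax squared $L^2(I\times K)$ risk is at least a constant times $p^{-2m}$; see Section S.4. Thus $\log n$ scores, which are rate optimal for $g_\times$, permit at best a logarithmic rate for $g_{14}$.

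### 4.3. Convergence Results for Penalized Least Squares

The estimator used to prove Theorem 4.1 requires the law of $X$. The PLS estimator requires only $r$, through the choice of $\lambda$.

**Theorem 4.2.** Assume Conditions 1–3, fix $2\le p<\infty$, and take $\lambda=(\log n/n)^{(2m+2r)/(2m+2r+1)}$.

(a) The minimizer $\hat g$ of (3) satisfies, uniformly over $g\in\mathcal G$,
$$\|\Pi(\hat g-g)\|_2^2=O_p\{(\log n/n)^\gamma\}.\tag{7}$$

(b) Fix $g\in\mathcal G$, and suppose that $m\ge r$ and $E\|\epsilon\|_2^4<\infty$. Suppose also that the functions $\nu_1,\dots,\nu_p$ in Condition 2 are the leading principal components of $Y$, and that the $p$th eigenvalue exceeds the next. Then (7) still holds when (3) uses the first $p$ EFPCs of the same sample.

Part (b) includes cubic splines with a Matérn covariate of order $r=2$. With $p=2$, the linear system has size $2n$, compared with $n^2$ when all $n$ scores are used.

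## 5. Conclusion and Discussion

For covariates with full support, reducing the response to finitely many scores destroys the identifiability of $g_{14}$ and $g_{124}$, and it confounds concurrent effects with integral effects. The interaction that is special to model (1) survives with two suitable scores. Under the conditions of Section 4, the statistical price is a logarithmic factor, which order $\log n$ scores remove.

The rates concern interior regions away from the diagonal and covariates satisfying Condition 1. The necessity of $\log n$ scores is proved for white noise and bases satisfying Condition 2. Fewer scores may suffice for other bases or for errors with decaying eigenvalues. We have not analyzed data-driven smoothing parameters or rates under the $L_1$ penalty.

## Supplemental Materials

### S.1. Proofs of Theorem 3.1 and Corollary 3.1

*Proof of Theorem 3.1.* For sufficiency, substitute (2) into $L_jg$ and symmetrize the $g_\times$ term in $(t,s)$.

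For necessity, note that $f\mapsto L_jg(f)$ is continuous in $L^2$, by bounded convergence. By full support, it vanishes at every measurable $f:[0,1]\to[0,1]$.

We now use the usual Young measure device. Let $\phi(t,x)$ be continuous with mean zero in $x$, and let $|\delta|$ be small. Take $f$ constant on each of $N$ equal cells, with independent values, the $i$th having density $1+\delta\phi(i/N,\cdot)$. Take expectations and let $N\to\infty$. The diagonal cells have total area $1/N$, so
$$\int_{[0,1]^4}\nu_j(t)\,g(t,s,x,z)\{1+\delta\phi(t,x)\}\{1+\delta\phi(s,z)\}=0.$$

All three coefficients of this polynomial in $\delta$ vanish. The constant term is $\int\nu_jg_M$. The linear term shows that the left side of (4) is orthogonal to every $\phi$. That side is continuous with mean zero in $z$, so it vanishes. Polarizing the quadratic term shows that the left side of (5) is orthogonal to all products $\phi_1(t,x)\phi_2(s,z)$. It has mean zero in $x$ and in $z$, so it also vanishes. ∎

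*Proof of Corollary 3.1.* (a) Apply the theorem to the difference of two functions with the same score means. For $j=1,2$, (5) is a linear system in $(g_\times,g_\times^\dagger)$ with determinant $\Delta(t,s)$. Hence $g_\times=0$ off the diagonal, and everywhere by continuity.

If $g_{14}=g_{124}=0$, then $g_A$ does not depend on $t$. Equation (4) is then a system in $(g_C,g_A)$ with determinant $\int\Delta(s,t)\,dt$. This is a linear combination of $\nu_1(s)$ and $\nu_2(s)$. It is nonzero at $s=0$, because $\Delta(0,\cdot)$ has constant sign on $(0,1]$. By the Chebyshev property it has at most one zero, so $g_C=g_A=0$. Each block determines its ANOVA components.

(b) Choose a continuous $\phi$ with $\int\phi=\int\nu_1\phi=0$ and $\nu_1\phi\not\equiv0$. Then
$$\phi(t)\nu_1(s)\phi(s)\{\cos\pi x\cos2\pi z-\cos2\pi x\cos\pi z\}$$
is a nonzero pure four-way interaction satisfying (5) for $j=1$. Next choose a continuous $\phi\ne0$ orthogonal to $1,\nu_1,\dots,\nu_p$. The functions $\phi(t)(z-\frac12)$ and $\phi(t)(s-\frac12)(z-\frac12)$ are pure components of types 14 and 124, and all their score means vanish.

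(c) Replace $g_C$ by $g_A(t,s,z)=\sum_{j\le p}\nu_j(t)\nu_j(s)g_C(s,z)$ and apply (4) to the difference. ∎

### S.2. Proof of Lemma 4.1

After absorbing a scale factor into $\Lambda$, the state $S_v=(\xi(v),\dots,\xi^{(r-1)}(v))^\top$ solves
$$dS_v=FS_v\,dv+(0,\dots,0,1)^\top dW_v,$$
where $F$ is the companion matrix of $\Theta$ and $W$ is a Brownian motion. Both $S$ and the increments of $W$ are functions of $X$. Let $Q_\tau$ be the transition semigroup. Its generator is $\mathcal L=(Fy)\cdot\nabla+\frac12\partial_r^2$, with formal adjoint $\mathcal L^*$.

Assume that $J'$ lies to the left of $I'$; the other case is symmetric. Fix $u$ strictly between them, and write $E_y$ for expectation given $S_u=y$. A companion system is controllable, so for $v>u$ the conditional law of $S_v$ has a nondegenerate Gaussian density $\pi_v(y,\cdot)$.

*Step 1: a forward weight.* Fix a smooth compactly supported probability density $\eta$ on $\mathbb R^{r-1}$, omitted when $r=1$. For $\beta\in\mathcal B_I$, set
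$$\Phi(v,y_1)=-\int_0^{\Lambda(y_1)}\beta(v,x)\,dx,\qquad \rho=\Phi(v,y_1)\,\eta(y_2,\dots,y_r),\qquad B=\Theta(\partial_v-\mathcal L^*)\rho.$$
Since $\beta$ has mean zero in $x$, both $\rho$ and $B$ are supported in a fixed compact subset of $(u,1)\times\mathbb R^r$.

If $r\ge2$, the operator $\partial_v-\mathcal L^*$ has order one in $(v,y_1)$, so $B$ involves at most $r$ derivatives of $\Phi$. If $r=1$, it involves only $\Phi,\partial_v\Phi,\partial_1\Phi,\partial_1^2\Phi$. In both cases $\|B\|_2\lesssim\|\beta\|_{W_2^r}$, where $W_2^r$ is the isotropic Sobolev space in two variables. Define
$$M^+(\beta)=\int_u^1\frac{B(v,S_v)}{\pi_v(S_u,S_v)}\,dW_v.$$
The density $\pi_v(y,\cdot)$ is bounded below on the support of $B$, uniformly for $|y|\le1$. For such $y$, the Itô isometry gives
$$E_yM^+(\beta)=0,\qquad E_yM^+(\beta)^2=\iint B^2/\pi_v\lesssim\|\beta\|_{W_2^r}^2.\tag{8}$$

*Step 2: its reproducing property.* We claim that, for $t\in[u,1]$ and continuous $f$,
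$$E_y\{M^+(\beta)f(X(t))\}=\int_0^1f(x)\beta(t,x)\,dx.\tag{9}$$
By uniform approximation we may take $f$ smooth. Put $\tilde f(y)=f(\Lambda(y_1))$. Itô's formula gives
$$\tilde f(S_t)=Q_{t-u}\tilde f(S_u)+\int_u^t\partial_rQ_{t-v}\tilde f(S_v)\,dW_v.$$
The state equation is linear, so $\partial_rQ_\tau\tilde f=\kappa(\tau)Q_\tau\partial_1\tilde f$ with $\kappa(\tau)=(e^{\tau F})_{1r}$. This $\kappa$ is the causal fundamental solution of $\Theta(d/d\tau)$. By the isometry, the left side of (9) equals
$$\int_u^t\kappa(t-v)\left\{\int_{\mathbb R^r}(Q_{t-v}\partial_1\tilde f)\,B(v,\cdot)\right\}dv.$$

Let $h(v)=\int(Q_{t-v}\partial_1\tilde f)\rho(v,\cdot)$. Differentiating $h$ replaces $\rho$ by $(\partial_v-\mathcal L^*)\rho$, so the expression in braces is $\Theta(d/dv)h(v)$. Since $h$ vanishes near $u$, variation of constants shows that the whole integral equals
$$h(t)=\int(f\circ\Lambda)'(y_1)\,\Phi(t,y_1)\,dy_1=\int f(x)\beta(t,x)\,dx.$$

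*Step 3: the product.* The process $\xi(2u-\cdot)$ has the same law as $\xi$, and its state at $u$ differs from $S_u$ only in signs. Applying Steps 1 and 2 to it gives weights $M^-(\tilde\beta)$, $\tilde\beta\in\mathcal B_J$. They depend on the path over $[0,u]$ and satisfy (8), and (9) for $t\le u$. By the Markov property, the two halves of the path are independent given $S_u$. Define
$$Z(\beta\otimes\tilde\beta)=\frac{1\{|S_u|\le1\}}{\Pr(|S_u|\le1)}\,M^+(\beta)M^-(\tilde\beta)$$
and extend linearly.

Given $S_u=y$, this map is a multiple of the tensor product of two bounded operators between Hilbert spaces. Hence (8) gives $EZ(\varphi)^2\lesssim\|\varphi\|_{r,r}^2$, and $Z$ extends to $\mathcal B$.

It suffices to check (6) for $\varphi=\beta\otimes\tilde\beta$. Consider $E\{Z(\varphi)g(t,s,X(t),X(s))\}$. If $t$ and $s$ are on the same side of $u$, it is zero, because the weight from the other side is conditionally centered. If $s<u<t$, then (9), conditional independence and approximation of $g(t,s,\cdot,\cdot)$ by sums of products give
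$$\iint g(t,s,x,z)\,\beta(t,x)\tilde\beta(s,z)\,dx\,dz.$$
If $t<u<s$, the same holds with $\beta$ and $\tilde\beta$ exchanged. Multiplying by $\nu_j(t)$ and integrating proves (6). ∎

### S.3. Upper Bound in Theorem 4.1

*Coefficients.* Choose smooth cutoffs $\chi_I,\chi_J,\chi_K$ that equal one on $I,J,K$ and are supported in $I',J',K'$. Choose also a smooth probability density $\omega$ supported in $K$. Let $\Gamma g$ be obtained by centering $g$ in $x$ and $z$ with respect to $\omega$, and then multiplying by $\chi_I(t)\chi_J(s)\chi_K(x)\chi_K(z)$. Then $\Pi\Gamma g=\Pi g$, and $\Gamma$ is bounded on $\otimes^4W_2^m$.

For $\iota=(a,b,k,l)$ with positive integer entries, put
$$e_\iota=4\sin\pi at\,\sin\pi bs\,\sin\pi kx\,\sin\pi lz,\qquad |\iota|=abkl,\qquad\tau_\iota=(a+k)^r(b+l)^r,$$
and let $\theta_\iota(g)=\langle\Gamma g,e_\iota\rangle$. Since $\Gamma g$ has compact support in $(0,1)^4$, integration by parts and Bessel's inequality give
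$$\sum_\iota|\iota|^{2m}\theta_\iota(g)^2\lesssim\|g\|_{\mathcal M}^2.\tag{10}$$

We have $\theta_\iota(g)=\langle g,\varphi_\iota\rangle$, where $\varphi_\iota=\Gamma^*e_\iota$ and $\Gamma^*$ is the $L^2$ adjoint. In $x$ and $z$, this adjoint acts by $f\mapsto\chi_Kf-\omega\int\chi_Kf$. Thus $\varphi_\iota$ is a product of elements of $\mathcal B_I$ and $\mathcal B_J$. Its derivative of order $(i_1,i_2,i_3,i_4)$ is $O(a^{i_1}b^{i_2}k^{i_3}l^{i_4})$.

*Removing the symmetrization.* For an integer $2\le d\le p$ and $j\le d$, define $w_{dj}(t,s)=d^{-1}(1,0)\Sigma_d^{-1}v_j$ on $I'\times J'$. Then
$$\sum_{j\le d}w_{dj}\nu_j(t)=1,\qquad\sum_{j\le d}w_{dj}\nu_j(s)=0.$$
Condition 2 and the rule for differentiating an inverse give $|\partial_t^i\partial_s^{i'}w_{dj}|\lesssim d^{i+i'-1}$ for $i,i'\le r$.

If $\varphi$ is a finite combination of the $\varphi_\iota$, polynomial approximation of $w_{dj}$ shows that $w_{dj}\varphi\in\mathcal B$. Lemma 4.1 therefore yields
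$$\langle g,\varphi\rangle=\sum_{j\le d}E\{Z(w_{dj}\varphi)L_jg(X)\}.\tag{11}$$

*The estimator.* For each $\iota$ take $d=d_\iota=\min(p,a+k,b+l)$, and put $Z_{\iota j}=Z(w_{dj}\varphi_\iota)$. Leibniz's rule gives $\|w_{dj}\varphi_\iota\|_{r,r}\lesssim\tau_\iota/d_\iota$. By (11),
$$\hat\theta_\iota=\frac1n\sum_{i=1}^n\sum_{j\le d_\iota}Z_{\iota j}(X_i)Y_{ij}$$
is unbiased for $\theta_\iota(g)$. Bessel's inequality gives $\sum_j(L_jg)^2\le\|g\|_\infty^2\lesssim1$. With Condition 3, this implies
$$\operatorname{var}(\hat\theta_\iota)\le\frac{\|g\|_\infty^2+\sigma^2}{n}\sum_{j\le d_\iota}EZ_{\iota j}^2\lesssim\frac{\tau_\iota^2}{n}\left(\frac1p+\frac1{a+k}+\frac1{b+l}\right).\tag{12}$$

For $\alpha>0$,
$$\sum_{bl\le M}(b+l)^\alpha\lesssim\sum_l\sum_{b\le M/l}b^\alpha\lesssim M^{\alpha+1}.$$
Apply this with $M=N/(ak)$ and sum over $a$ and $k$. For $0\le\alpha'\le\alpha$ and $N\ge2$, we obtain
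$$\sum_{|\iota|\le N}(a+k)^{\alpha'}(b+l)^\alpha\lesssim N^{\alpha+1}\sum_{a\le N}a^{\alpha'-\alpha-1}\lesssim\begin{cases}N^{\alpha+1}\log N,&\alpha'=\alpha,\\ N^{\alpha+1},&\alpha'<\alpha.\end{cases}\tag{13}$$

Let $\tilde g=\sum_{|\iota|\le N}\hat\theta_\iota e_\iota$. By (10), (12) and (13),
$$E\|\Pi(\tilde g-g)\|_2^2\le E\|\tilde g-\Gamma g\|_2^2\lesssim N^{-2m}+\frac{N^{2r+1}}n\left(1+\frac{\log N}p\right).$$
Choose $N^{2m+2r+1}=n/(1+p^{-1}\log n)$. ∎

### S.4. Lower Bounds and Proof of Corollary 4.1

Let $\psi$ be a compactly supported orthonormal wavelet of class $C^{m+1}$, with at least $\max(m+1,r)$ vanishing moments. For dyadic $H\ge1$, put $\psi_{H,i}(t)=H^{1/2}\psi(Ht-i)$. We use the standard bound (Meyer 1992)
$$\Big\|\sum b_{H,i}\psi_{H,i}\Big\|_{W_2^m}^2\lesssim\sum H^{2m}b_{H,i}^2,\tag{14}$$
and its tensor product.

*A moment bound.* Write $\bar X=X-\frac12$, and let $\|\cdot\|_{(4)}$ be the $L^4$ norm of a random variable. Each $X^{(i)}(t)$ with $i<r$ is a smooth function of $S_t$ with polynomially bounded gradient. These derivatives therefore have bounded fourth moments, and
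$$\|X^{(r-1)}(t)-X^{(r-1)}(t')\|_{(4)}\lesssim|t-t'|^{1/2}.$$

Suppose that $\psi_{H,i}$ is supported in $[0,1]$. On its support, split $\bar X$ into a Taylor polynomial $\mathcal P$ of degree $r-1$ and a remainder of norm $O(H^{-r+1/2})$. The supremum of $|(\nu_j\mathcal P)^{(r)}|$ has norm $O(j^r)$. The vanishing moments and $\int|\psi_{H,i}|\lesssim H^{-1/2}$ now give
$$\Big\|\int\psi_{H,i}\bar X\Big\|_{(4)}\lesssim H^{-r},\qquad\Big\|\int\psi_{H,i}\nu_j\bar X\Big\|_{(4)}\lesssim H^{-r}(1+j^rH^{-1/2}).\tag{15}$$

*Hypercubes.* Suppose that $f_1,\dots,f_D\in\mathcal M$ have orthogonal images under $\Pi$, with norms bounded below. Suppose also that
$$\Big\|\sum_i\pm f_i\Big\|_{\mathcal M}^2\lesssim DN^{2m},\qquad\max_i\sum_{j\le p}E(L_jf_i)^2\lesssim\mathcal I.$$
With $\delta^2=cN^{-2m}/D$ and $c$ small, all functions $\delta\sum_i\pm f_i$ belong to $\mathcal G$. Under white noise, neighboring vertices have Kullback–Leibler divergence $O(n\delta^2\mathcal I)$.

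When these divergences are bounded, Assouad's lemma bounds the minimax expected number of sign errors below by a constant times $D$ (Tsybakov 2009, Theorem 2.12). Hence
$$n\mathcal I\lesssim DN^{2m}\quad\Longrightarrow\quad\mathfrak R(n,p)\gtrsim N^{-2m}.\tag{16}$$
We use two families, each with $N$ dyadic. In both, the norm requirement follows from (14), and orthogonality follows from that of the wavelets.

*First family.* Take $\psi_{N,i}(s)(x-\frac12)(z-\frac12)$, with the wavelet supported in $J$, so that $D\asymp N$. The regression curve is $\bar X(t)\int\psi_{N,i}\bar X$. Bessel's inequality and (15) allow $\mathcal I=N^{-2r}$ for every $p\le\infty$. Taking $N^{2m+2r+1}\asymp n$ in (16) gives $\mathfrak R(n,p)\gtrsim n^{-\gamma}$. This proves the lower bound when $p>\log n$.

*Second family.* For $p\le\log n$, choose $N^{2m+2r+1}\asymp np/\log n$, and take
$$f=\psi_{H,i}(t)\,\psi_{N/H,i'}(s)\,(x-\tfrac12)(z-\tfrac12).$$
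Here $H$ ranges over the dyadic numbers in $[N^{1/3},N^{2/3}]$, and the two wavelets are supported in $I$ and $J$. Then $D\asymp N\log N$, and $H\ge p^{2r}$ for large $n$. Since
$$L_jf=\Big(\int\psi_{H,i}\nu_j\bar X\Big)\Big(\int\psi_{N/H,i'}\bar X\Big),$$
the Cauchy–Schwarz inequality and (15) give $E(L_jf)^2\lesssim N^{-2r}$. We may take $\mathcal I=pN^{-2r}$, and (16) gives $\mathfrak R(n,p)\gtrsim\{\log n/(np)\}^\gamma$. This completes the proof of Theorem 4.1. ∎

*Proof of Corollary 4.1.* The upper bounds follow from Theorem 4.1. For fixed $p$, the error scores have a nonsingular Gaussian law, so the second family applies with different constants.

For whole curves, the Cameron–Martin norm of the error is equivalent to the $W_2^1$ norm. Since $r\ge2$, we have $E\|\bar X\|_{W_2^1}^4<\infty$. For the first family, the divergence between neighbors is therefore at most a constant times
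$$n\delta^2E\Big\{\|\bar X\|_{W_2^1}^2\Big(\int\psi_{N,i}\bar X\Big)^2\Big\}\lesssim n\delta^2N^{-2r},$$
and the argument is unchanged. ∎

*Proof of the Remark.* Take $p+1$ wavelets at one level $H\asymp p$, all supported in $I$. Some combination $\phi$ of unit norm is orthogonal to $\nu_1,\dots,\nu_p$. For small $c$, the functions $\pm cp^{-m}\phi(t)(z-\frac12)$ lie in $\mathcal G$ and give the same law of the data. Their squared $L^2(I\times K)$ distance is of order $p^{-2m}$. ∎

### S.5. Proof of Theorem 4.2

We use the operator formulation of kernel ridge regression (Caponnetto and De Vito 2007). Put $N=(n/\log n)^{1/(2m+2r+1)}$, so that $\lambda=N^{-2m-2r}$ and $n\lambda=N\log n$. The target rate is $N^{-2m}$.

Define $A_i:\mathcal M\to L^2[0,1]$ by $A_if(t)=\int f(t,s,X_i(t),X_i(s))\,ds$. The reproducing kernel of $\mathcal M$ is bounded, so the Hilbert–Schmidt norms $\|A_i\|_{HS}$ are bounded by a constant. Let $P$ project onto the span of $\nu_1,\dots,\nu_p$, and set
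$$T_n=\frac1n\sum_iA_i^*PA_i,\qquad T=ET_n,\qquad\zeta=\frac1n\sum_iA_i^*P\epsilon_i.$$
Write $V(f)=\langle Tf,f\rangle_{\mathcal M}=\sum_{j\le p}E(L_jf)^2$.

*Step 1: two operator bounds.* We show that
$$\|\Gamma(T+\lambda)^{-1/2}\|^2\lesssim N^{2r},\qquad\|\Gamma(T+\lambda)^{-1/2}\|_{HS}^2\lesssim N^{2r+1}\log N,\tag{17}$$
as operators from $\mathcal M$ to $L^2$.

Equation (11) with $d=2$ gives $|\langle f,\varphi\rangle|\lesssim\|\varphi\|_{r,r}V(f)^{1/2}$. The operator $\Gamma^*$ is bounded for $\|\cdot\|_{r,r}$, and $\tau_\iota\le(4|\iota|)^r$. Hence $\|\Gamma^*e\|_{r,r}\lesssim N^r\|e\|_2$ for $e$ in the span of $\{e_\iota:|\iota|\le N\}$. By duality and (10),
$$\|\Gamma f\|_2^2\lesssim N^{2r}V(f)+N^{-2m}\|f\|_{\mathcal M}^2=N^{2r}\{V(f)+\lambda\|f\|_{\mathcal M}^2\}.$$
This is the first bound.

Applying the same two estimates to each coefficient gives
$$\|\Gamma(T+\lambda)^{-1/2}\|_{HS}^2=\sum_\iota\sup_{f\ne0}\frac{\theta_\iota(f)^2}{V(f)+\lambda\|f\|_{\mathcal M}^2}\lesssim\sum_\iota\min(\tau_\iota^2,\lambda^{-1}|\iota|^{-2m}).$$
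The terms with $|\iota|\le N$ are covered by (13). For the others, fix $\vartheta\in(0,1)$ with $2r\vartheta+1<2m(1-\vartheta)$, and use $\min(x,y)\le x^\vartheta y^{1-\vartheta}$. By (13), the shell $M<|\iota|\le2M$ contributes at most a constant times
$$\lambda^{-(1-\vartheta)}M^{2r\vartheta+1-2m(1-\vartheta)}\log M.$$
Summing over $M=N,2N,4N,\dots$ proves the second bound.

*Step 2: a fixed basis.* We use the following consequence of the operator Bernstein inequality (Minsker 2017). If $U_i$ are iid positive operators with $\|EU_i\|\le1$ and $\operatorname{tr}U_i\le b$, where $b\ge1$, then
$$\Pr\Big(\Big\|\frac1n\sum_iU_i-EU_1\Big\|>\frac12\Big)\le Cb\,e^{-cn/b}$$
for absolute constants $C,c>0$. Apply this to $U_i=(T+\lambda)^{-1/2}A_i^*PA_i(T+\lambda)^{-1/2}$, with $b\asymp1/\lambda$. With probability tending to one,
$$T+\lambda\preceq2(T_n+\lambda).\tag{18}$$
On this event, which depends only on the covariates, (17) also holds for $T_n$.

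Let $g^\circ$ minimize (3) for the fixed basis, and put
$$f=g^\circ-g=(T_n+\lambda)^{-1}(\zeta-\lambda g).$$
Given the covariates, $\zeta$ is centered with covariance at most $\sigma^2T_n/n$. On (18), therefore,
$$E(\|\Gamma f\|_2^2\mid X_1,\dots,X_n)\le\lambda\|g\|_{\mathcal M}^2\|\Gamma(T_n+\lambda)^{-1/2}\|^2+\frac{\sigma^2}n\|\Gamma(T_n+\lambda)^{-1/2}\|_{HS}^2\lesssim N^{-2m}.$$
This proves (a).

*Step 3: the effective dimension.* Let $\mathcal N=\operatorname{tr}\{T(T+\lambda)^{-1}\}$ and $M=\lambda^{-1/(2m)}$. We show that $\mathcal N\lesssim M\log^2M$.

Extend $\mathcal M$ by a bounded linear operator into the tensor Sobolev space of functions with period two. The eigenvalues of $T$ are at most a constant times those of the corresponding operator on that space. That space has an orthonormal basis of products of trigonometric functions, with normalizing factors of order $|\iota|^{-m}$.

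In this basis the diagonal entries of the operator are $O(|\iota|^{-2m}q_\iota)$, where $q_\iota$ is the value of $V$ at the unnormalized product. Bessel's inequality in $(t,s)$ gives $\sum_{a,b}q_{(a,b,k,l)}\lesssim1$ for every $(k,l)$. Since $x/(x+\lambda)\le\min(1,x/\lambda)$,
$$\mathcal N\lesssim\sum_{k,l}\sum_{a,b}\min\{1,\ y^{2m}(ab)^{-2m}q_\iota\},\qquad y=\frac M{kl}.$$
For $y\le1$, the inner sum is $O(y^{2m})$. For $y>1$, splitting at $ab=y^{1-1/(2m)}$ shows that it is $O(y)$. Summing over $k,l$ gives the claim.

When $m\ge r$, we have $M=N^{1+r/m}\le N^2$, so $\mathcal N\lesssim(n\lambda)^2$. Also $E\|(T+\lambda)^{-1/2}\zeta\|_{\mathcal M}^2\le\sigma^2\mathcal N/n$. With (18), it follows that
$$\|(T_n+\lambda)^{1/2}f\|_{\mathcal M}^2=O_p(\lambda+\mathcal N/n)=O_p(n\lambda^2).\tag{19}$$

*Step 4: empirical principal components.* Let $\hat P$ project onto the first $p$ EFPCs. Define $\hat T_n$ and $\hat\zeta$ by replacing $P$ with $\hat P$, and let $\hat g$ be the resulting estimator. Under a finite fourth moment and an eigenvalue gap, $\Psi=\hat P-P$ satisfies $\|\Psi\|_{HS}=O_p(n^{-1/2})$ (Dauxois, Pousse, and Romain 1982).

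For $e\in\mathcal M$, we have $\|PA_ie\|_2^2\le2\|\hat PA_ie\|_2^2+C\|\Psi\|^2\|e\|_{\mathcal M}^2$. Since $n\lambda\to\infty$, (18) implies that, with probability tending to one,
$$T+\lambda\preceq4(\hat T_n+\lambda).\tag{20}$$
Subtracting the two normal equations gives
$$(\hat T_n+\lambda)(\hat g-g^\circ)=(\hat\zeta-\zeta)-(\hat T_n-T_n)f.\tag{21}$$

We bound the right side against all $e$ with $\langle(\hat T_n+\lambda)e,e\rangle_{\mathcal M}\le1$. Such $e$ have $\|e\|_{\mathcal M}\le\lambda^{-1/2}$.

The linear map $G\mapsto n^{-1}\sum_iA_i^*G\epsilon_i$, defined on Hilbert–Schmidt operators, is an average of centered iid maps with Hilbert–Schmidt norms $\|A_i\|_{HS}\|\epsilon_i\|_2$. Its norm is therefore $O_p(n^{-1/2})$. Evaluating it at $\Psi$ gives, uniformly in $e$,
$$|\langle\hat\zeta-\zeta,e\rangle_{\mathcal M}|=O_p(n^{-1}\lambda^{-1/2})=O_p(\lambda^{1/2}).$$

Next, the identity $\Psi=\hat P\Psi+\Psi P$ gives
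$$\langle(\hat T_n-T_n)f,e\rangle_{\mathcal M}=\frac1n\sum_i\langle\Psi A_if,\hat PA_ie\rangle+\frac1n\sum_i\langle\Psi PA_if,A_ie\rangle.$$
By the Cauchy–Schwarz inequality, each term is at most a constant times
$$\|\Psi\|\,\lambda^{-1/2}\,\|(T_n+\lambda)^{1/2}f\|_{\mathcal M}$$
in absolute value. By (19), this is $O_p(\lambda^{1/2})$.

Thus (21) yields $\|(\hat T_n+\lambda)^{1/2}(\hat g-g^\circ)\|_{\mathcal M}^2=O_p(\lambda)$. By (17) and (20),
$$\|\Gamma(\hat g-g^\circ)\|_2^2=O_p(N^{2r}\lambda)=O_p(N^{-2m}).$$
Together with (a), this proves (b). ∎
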